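# How High Does the LADDER Reach? Exact Minimax Exponents for Domain Generalization beyond Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

In domain generalization (DG) without invariance, the prediction rule changes with the domain, and an unlabeled target sample must reveal which rule applies. Jiang et al. (2026) model the rule as a Wasserstein-Lipschitz function of the domain's style distribution, and bound the error of a nearest-neighbor method, LADDER. We determine the minimax rate of this model for a randomly drawn target, up to logarithms. Suppose there are $E$ sources of size $n$ and a target sample of size $n_0\le n$, and that the style laws form an $m$-dimensional family on $[0,1]^d$, with $m\ge2$ and $d\ge5$. The rate is

$$
r_*=E^{-1/m}+n_0^{-1/2}+\big(E^{1+1/m}\,n^{1-1/d}\big)^{-1/(m+d)}+\big(E\,n\,n_0^{d/(2d-1)}\big)^{-1/(m+d)} .
$$

It is attained by routing the target to one fixed source classifier. Routing can succeed even when all nearby sources together hold too few observations to estimate a style law. We also prove that, when the third term dominates, every convex source weighting computed without labels is polynomially suboptimal.

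## 1 Introduction

A DG method is trained on several source domains and deployed on a new one. If no single prediction rule suits all domains, it can try to infer the right rule from the target's unlabeled covariates. This idea goes back to marginal transfer learning (Blanchard et al., 2011).

Jiang et al. (2026) give it a geometric form. Labels depend on causal features through a domain-specific parameter, and this parameter is Lipschitz in the law of the style features. Their method averages the classifiers of the sources whose empirical style laws are closest to the target's. For $d>2$, their Theorem 2 bounds its error by a multiple of

$$
E^{-1/m}+n_0^{-1/d}+(\log E/n)^{1/d}. \tag{1}
$$

The last two terms are the cost of estimating each style law, and adding domains does not reduce them. The bound leaves open how well the target rule can be learned, and whether distances between style laws are the right tool.

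A counting argument suggests an answer. The sources within distance $r$ of the target hold about $nEr^m$ observations, and estimating a law to accuracy $r$ takes about $r^{-d}$. This points to the rate $(nE)^{-1/(m+d)}$. We show that the true rate is polynomially smaller whenever this quantity polynomially exceeds $E^{-1/m}+n_0^{-1/2}$.

The problem belongs to distribution regression. Póczos et al. (2013) prove upper bounds for doubling families of smooth densities in $L_1$, and leave matching lower bounds open. Our results settle the noiseless Wasserstein counterpart of their question in the stated range. Kernel analyses recover the rates for fully observed distributions once each sample is large enough (Szabó et al., 2016; Kim and Kim, 2026). The closest phenomenon is due to Gerber and Polyanskiy (2024), who show that a sample can be assigned to one of two unknown laws without estimating either. In our problem the target matches no source, and the grouping of the sources is unknown.

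We make three contributions. First, we construct a fixed-model router with error $r_*$, up to logarithms. Second, we prove a matching lower bound for all estimators, even those told every source parameter. Third, we show that weights computed from covariates alone cannot attain this rate in general. The results are statistical, and our training stage uses exhaustive search.

## 2 Methodology

The router combines several classical devices: Scheffé tournaments (Devroye and Lugosi, 2001), well-separated pairs (Callahan and Kosaraju, 1995), sample-based flattening (Diakonikolas and Kane, 2016), the perceptron (Novikoff, 1962), Occam's razor (Blumer et al., 1987) and Lepski's (1991) selection rule. The main new step is a trimming rule that converts Wasserstein geometry into a small perceptron radius.

### 2.1 Problem Set-up

The domains $e=0,\dots,E$ are i.i.d. random laws of $(Z_c,Z_s,Y)$, and domain $0$ is the target. We observe $n$ labeled examples from each source and $n_0$ unlabeled examples from the target.

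In domain $e$, the style $Z_s$ has law $\nu_e$, and $Y\mid Z_c\sim\mathrm{Softmax}(\beta_eZ_c)$. Let $\Pi$ be the law of $\nu_e$ and $\mathcal M$ its support. The source classifier $\widehat\beta_e$ minimizes empirical cross-entropy over a parameter set $\mathcal B$.

We write $W$ for the 1-Wasserstein distance with $\ell_1$ ground metric, and $B(\nu,s)$ for its closed balls. Constants $c,C$ depend only on the fixed model parameters. With $n,E\ge2$, put

$$
\kappa=\frac d{2d-1},\qquad L=\lceil C_0\log(nE)\rceil .
$$

The constant $C_0$ is chosen last, so $L$ exceeds every other constant. A *dyadic* number is an integer power of two.

### 2.2 Model Training: Plans and Validation

Split the sources evenly into *reference*, *stream* and *validation* domains. Constant factors in the sample sizes do not affect the rate, so we describe the method for sources of size $2n$. From each reference or stream domain, keep a $\mathrm{Poisson}(n)$ number of style observations.

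For a dyadic resolution $\rho\le1$, the *levels* are $v\in\{\rho,2\rho,\dots,1\}$. Set

$$
q_v=(v/\rho)^m,\qquad a_v=L/(nq_v).
$$

A *plan* has two parts.

1. **A forest.** Each node has a level, and each node of level $v<1$ has a parent of level $2v$. Nodes of level $\rho$ are called leaves. A node of level $v$ has a *pool* of $q_v$ reference domains.
2. **A list of contests.** A contest names two nodes $\alpha^+,\alpha^-$ of a common level $u$ and a dyadic mesh $h\in[u,1]$. It is marked *heavy* or *light*. A light contest also lists *updates* $(e,y_e,\ell_e^+,\ell_e^-)$, where $e$ is a stream domain, $y_e$ is a sign, and $\ell_e^\pm$ is a leaf below $\alpha^\pm$.

A plan is *admissible* if it is written with at most $L^{6m+2}\rho^{-m}$ integers from $\{0,\dots,E\}$. Section 2.3 turns each plan into a router, which maps $n_0$ style observations to a source classifier.

If $L^2r_*>1/2$, we always return $\widehat\beta_1$. Otherwise define dyadic numbers $u_i,\rho_i$ and tolerances $t_i$ by

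$$
2^iL^2r_*\le u_i<2^{i+1}L^2r_*,\qquad 4^iL\le E\rho_i^m<2^m4^iL,\qquad t_i=L^7u_i, \tag{2}
$$

for $i=0,1,\dots$, until $u_i=1$. A router *misses* a validation domain $e$ if its output on the first $n_0$ style observations of $e$ is farther than $t_i$ from $\widehat\beta_e$. For each $i$, keep an admissible plan of resolution $\rho_i$ with the fewest misses. This step uses source labels to choose the router.

### 2.3 Model Inference: Routing by Tournament

Round each style observation $z$ to $h\lfloor z/h+U\rfloor$, using its own uniform $U\in[0,1)^d$. Let $P_h\nu$ be the law of a rounded draw from $\nu$. Let $Q(x,H)$ be the cube of grid points within sup-distance $H\ge0$ of $x$.

Fix a contest of level $u$ and mesh $h$, and put $N=nq_u$ and $\delta=u/h$. For a node $\alpha$ of level $v$, let $\widehat\pi_\alpha$ be the rounded counts of its pool, divided by $nq_v$. Write $\widehat\pi^\pm=\widehat\pi_{\alpha^\pm}$. Each node counts as its own ancestor. Define

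$$
\widehat p=\sum_{\alpha\text{ an ancestor of }\alpha^+\text{ or }\alpha^-}\widehat\pi_\alpha,\qquad
w(x)=h^d+\sum_{x'}\frac{\widehat p(x')}{(1+\|x-x'\|_\infty/h)^{d}} .
$$

A grid point is *light* if $w(x)\le1/(N\delta^2)$, and *heavy* otherwise. It is *crowded* for a leaf $\ell$ if some $H\ge0$ and some ancestor $\alpha$ of $\ell$, of level $v$, satisfy

$$
\widehat\pi_\alpha(Q(x,H))>128\{\widehat p(Q(x,H))+a_v\}. \tag{3}
$$

Let $\Omega(\ell^+,\ell^-)$ be the set of light points crowded for neither leaf. For an update, write $\Omega_e=\Omega(\ell_e^+,\ell_e^-)$.

Let $\widehat p_0$ be the empirical law of the rounded target sample. Let $X_e(x)$ be the count of domain $e$ at $x$, truncated at $L^2$. The contest compares every leaf $\ell^+$ below $\alpha^+$ with every leaf $\ell^-$ below $\alpha^-$. A heavy contest uses the score

$$
\sum_{x\text{ heavy}}\operatorname{sign}(\widehat\pi^+(x)-\widehat\pi^-(x))\Big\{\widehat p_0(x)-\frac{\widehat\pi^+(x)+\widehat\pi^-(x)}2\Big\}, \tag{4}
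$$

and a light contest uses

$$
\sum_{\text{updates}}y_e\Big\{1+\sum_{x\in\Omega(\ell^+,\ell^-)\cap\Omega_e}\frac{\widehat p_0(x)X_e(x)}{n\,w(x)}\Big\}. \tag{5}
$$

The leaf $\ell^+$ wins if the score is positive, and $\ell^-$ wins otherwise.

**Algorithm 1 (Inference stage).**

1. For each $i$, run all comparisons of the selected plan.
2. Choose an undefeated leaf, and let $\widehat b_i$ be the classifier of the single domain in its pool. If there is no such leaf, set $\widehat b_i=\widehat\beta_1$.
3. Return $\widehat\beta=\widehat b_i$ for the least $i$ such that $\|\widehat b_i-\widehat b_j\|_F\le4t_j$ for all $j>i$.

## 3 Theoretical Guarantees

We work with fixed representations and use the oracle model of Jiang et al. (2026), without their continuity condition for breaking ties between distances. Throughout, $m\ge2$ and $d\ge5$ are integers, and $1\le n_0\le n$.

**Assumption 1 (Smooth geometry).** Style laws are supported on $[0,1]^d$. For $\nu\in\mathcal M$ and $0<s\le1$,
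$$A^{-1}s^m\le\Pi(B(\nu,s))\le As^m .$$
Moreover, $\beta_e=\Psi(\nu_e)$ for an $L_\beta$-Lipschitz map $\Psi$ on $\mathcal M$.

**Assumption 2 (GLM regularity).** Causal features are bounded by a fixed constant. The set $\mathcal B$ of centered parameter matrices is compact and convex, and contains each $\beta_e$ in its relative interior. The population cross-entropy risks $\mathcal R_e$ are uniformly strongly convex on $\mathcal B$.

We use two consequences of Assumption 2. First, $\mathcal R_0(\beta)-\mathcal R_0(\beta_0)\asymp\|\beta-\beta_0\|_F^2$ on $\mathcal B$. Second, for $n\ge CL$, Lemma 3 of Jiang et al. gives

$$
\Pr\big(\|\widehat\beta_e-\beta_e\|_F>C\sqrt{L/n}\big)\le e^{-L}. \tag{6}
$$

Suprema below range over all models satisfying both assumptions with given constants. For the lower bounds, the class must be nondegenerate: $A\ge A_0(m,d)$, $L_\beta>0$, $\mathcal B$ is not a point, and some law of $Z_c$ satisfies Assumption 2.

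### 3.1 Minimax Theory

**Theorem 1 (Upper Bound).** The output of Algorithm 1 satisfies
$$\sup\,\mathbb E\|\widehat\beta-\beta_0\|_F^2\le L^{C}r_*^2 .$$

**Theorem 2 (Lower Bound).** Every estimator $\widetilde\beta$, even one that is also given $\beta_1,\dots,\beta_E$, satisfies
$$\sup\,\mathbb E\|\widetilde\beta-\beta_0\|_F^2\ge L^{-C}r_*^2 .$$

**Corollary 1 (Target Excess Risk).** The minimax value of $\mathbb E\{\mathcal R_0(\widetilde\beta)-\mathcal R_0(\beta_0)\}$ over $\mathcal B$-valued estimators is $r_*^2$, up to powers of $\log(nE)$.

The same proofs give the rate $r_*$ for distribution regression with bounded, noiseless, Lipschitz responses $\Psi(\nu_e)$.

**Remark 1 (Value of additional domains).** Take $n_0=n$. The bound (1) has the optimal exponent when $E\le n^{m/d}$, and a suboptimal one when $E$ is a larger power of $n$. For example, let $m=2$ and $d=8$. The minimax rates at $E=n$, $n^2$ and $n^4$ are $n^{-19/80}$, $n^{-53/150}$ and $n^{-1/2}$. In all three cases (1) gives $n^{-1/8}$.

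**Remark 2 (Origin of the exponents).** The following heuristic describes the proofs. Put $\theta=nEr^{m+d}$, the number of nearby source observations per cell of side $r$. When $\theta\ll1$, about a fraction $\theta$ of the target sample shares a cell with these observations. Two effects can conceal this signal.

- One domain can form atoms of weight $1/n$ at transport cost $n^{-1/d}$ per unit mass. Its budget is the distance $E^{-1/m}$ to the nearest source. It can therefore forge a fraction $E^{-1/m}n^{1/d}$ of coincidences.
- A whole neighborhood can form atoms of weight $1/(nEr^m)$ with total mass $\theta^{1/d}$. These produce noise of size $(\theta^{1/d}/n_0)^{1/2}$.

Equating $\theta$ with these two quantities gives the last two terms of $r_*$.

### 3.2 Limits of Label-Free Reweighting

Call an estimator *label-free* if it equals $\sum_ew_e\widehat\beta_e$, where the weights are nonnegative, sum to one, and depend only on the source and target covariates. With fixed encoders, this class contains LADDER for every distance, neighbor count and temperature chosen without labels.

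**Theorem 3 (Label-Free Barrier).** Every label-free estimator satisfies
$$\sup\,\mathbb E\|\widetilde\beta-\beta_0\|_F^2\ge L^{-C}\big(nE^{1+1/m}\big)^{-2/(m+d+1)} .$$

If $r_3$ is the third term of $r_*$, the error rate in Theorem 3 equals $(r_3^{m+d}n^{-1/d})^{1/(m+d+1)}$. When $r_3$ polynomially dominates the other terms, it is polynomially smaller than $n^{-1/d}$. Label-free estimators are then polynomially suboptimal.

## 4 Discussion

The target rule can be learned more accurately than the cost of estimating style laws suggests. Attaining the optimal rate with convex weights can require the source labels to shape the routing decision.

Several questions remain. Our training stage takes exponential time and uses the model constants, including $m$. We have not optimized logarithms. The cases $m=1$, $d\le4$ and $n_0>n$ are not covered. Finally, our risk averages over a random target, and we make no claim for a worst-case fixed target.

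## Appendix A. Auxiliary Statements

An event is *negligible* if its probability is at most $Ce^{-cL}$. Each proof discards at most $(nE)^C$ such events, so their total probability is at most $(nE)^{-10}$.

### A.1 Tools for the Upper Bound

The first lemma is a standard multiscale comparison (cf. Dudley, 1969).

**Lemma 1 (Rounding).** For dyadic $h,u\le1$,
$$\tfrac h2\|P_h\nu-P_h\nu'\|_1\le W(P_h\nu,P_h\nu')\le W(\nu,\nu'),$$
$$W(\nu,\nu')\le2du+3d\sum_{h\in[u,1]\text{ dyadic}}h\|P_h\nu-P_h\nu'\|_1 .$$

**Lemma 2 (Transport Cost of Atoms).** Let $p$ be a probability vector on the grid of mesh $h$. Let $w\ge h^d$, let $\Omega$ be a set of grid points, and let $v_0$ be a level with $a_{v_0}\le1$. Suppose that each level $v\ge v_0$ has a probability vector $\pi_v$ with $W(p,\pi_v)\le4v$ and

$$
\pi_v(Q(x,H))\le516\{w(x)(1+H/h)^d+a_v\}\qquad(x\in\Omega,\ H\ge0). \tag{7}
$$

Put $C_1=2^{d+12}$. Then, for $v\ge v_0$,

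$$
\sum_{x\in\Omega:\ p(x)>C_1\max(w(x),a_v)}\frac{p(x)}{w(x)}\le8v\,h^{-d}a_v^{-1/d}, \tag{8}
$$

and

$$
\sum_{x\in\Omega}\frac{p(x)\min(p(x),a_{v_0})}{w(x)}\le C\big(1+h^{-d}v_0a_{v_0}^{1-1/d}\big). \tag{9}
$$

**Proposition 1 (Existence of a Short Plan).** Let $\rho\le\bar u\le1$ be dyadic, and put $F=E\rho^m$, $\tau=\rho n^{1/d}$ and $G=L^6F^2$. Suppose that $F\ge L$, $n\ge L^2$, $\bar u\ge n_0^{-1/2}$ and

$$
n\bar u^{m+d}\rho^{-m}\ge G(\tau+n_0^{-\kappa}). \tag{10}
$$

Then some random admissible plan, independent of the validation and target domains, routes the target to a source $e$ with $W(\nu_e,\nu_0)\le3L^6\bar u$, with probability at least $1-L^{6m+2}/F$.

This plan may depend on the unknown style laws. The router it defines uses only observed data.

### A.2 Tools for the Lower Bounds

The lower bounds use moment matching (Valiant and Valiant, 2011; Wu and Yang, 2016) and the idea of hiding a signal among heavy elements (Batu et al., 2013).

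**Lemma 3 (Extrapolation).** Let $R>0$ and $a_*\in[0,R/2]$. There is a signed measure $\gamma$ on $[R/(8L^2),R/2]$, with $\|\gamma\|\le2$, such that every entire Banach-space-valued function $f$ satisfies
$$\Big\|f(a_*)-\int f\,d\gamma\Big\|\le3\cdot2^{-L}\sup_{|a|\le R}\|f(a)\| .$$

Index a domain by a uniform sequence $\omega$ of digits $\omega_k\in\{\pm1\}^m$. Fix $\rho=2^{-k_1}\le r=2^{-k_0}\le1/4$.

- The digits before $k_0$ form the *group* $g$.
- The first entry of digit $k_0$ is the *hidden bit* $y$.
- The remaining entries of digits $k_0,\dots,k_1$ form the *slot* $s$.

The *type* is $t=(y,s)$. Each group has probability $(2r)^m$, and each group–type pair has probability $\rho^m$. Let $\omega^\circ$ be $\omega$ with its hidden bit set to $+1$.

**Lemma 4 (Hiding One Bit).** Suppose that laws $p_t^g$ on $[0,1/2]^d$ satisfy, for all indices,

$$
W(p_t^g,p_{t'}^{g'})\le r,\qquad W(p^g_{+,s},p^g_{-,s'})\ge r/4,\qquad W(p^g_{y,s},p^g_{y,s'})\le\rho. \tag{11}
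$$

There are fixed laws $\iota(\cdot)$ supported outside $[0,1/2]^d$, and fixed matrices $\beta^\circ$ and $\beta'\ne0$, with the following property. For any signs $\eta_g$, the model
$$\nu_\omega=\tfrac12\iota(\omega^\circ)+\tfrac12p_t^g,\qquad\Psi(\nu_\omega)=\beta^\circ+r\eta_gy\,\beta'$$
satisfies both assumptions, with $Z_c$ drawn from a fixed law independently of $Z_s$.

## Appendix B. Proofs of Theoretical Statements

### B.1 Proof of Lemma 1

Distinct grid points are at distance at least $h$, which gives the first inequality. Rounding with a shared $U$ is monotone and unbiased in each coordinate. It therefore preserves the expected $\ell_1$ distance between two points, which gives the second.

For the third, let $f$ be 1-Lipschitz with $f(0)=0$. Its expectation after rounding is its multilinear interpolant $f_h$, and $\|f-f_h\|_\infty\le dh$. Set $f_2=0$. Each $f_h-f_{2h}$ equals its own interpolant at mesh $h$ and is bounded by $3dh$. Integrate
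$$f=(f-f_u)+\sum_h(f_h-f_{2h})$$
against $\nu-\nu'$ and apply Kantorovich duality. ∎

### B.2 Proof of Lemma 2

For $x$ in the sum (8), put $H_x=h(a_v/w(x))^{1/d}$. By (7),
$$\pi_v(Q(x,H_x))\le516(2^d+1)\max(w(x),a_v)\le p(x)/2 .$$
Every coupling of $p$ and $\pi_v$ thus moves at least half the mass at $x$ farther than $H_x$. Summing over these points gives $\sum_xp(x)H_x\le8v$. Since $w\ge h^d$, we also have $1/w(x)\le H_xh^{-d}a_v^{-1/d}$. This proves (8).

In (9), points with $p\le C_1w$ contribute at most $C_1$. Points with $p\le C_1a_1$ contribute at most $C_1h^{-d}a_1\le C_1h^{-d}a_1^{1-1/d}$.

Assign every other point to the least level $v\ge v_0$ with $p(x)>C_1a_v$. Then $\min(p(x),a_{v_0})\le2^mC_1a_v$. By (8), the whole sum is at most
$$C+Ch^{-d}\sum_{v\ge v_0}va_v^{1-1/d}.$$
This series is geometric with ratio $2^{1-m(1-1/d)}<1$. ∎

### B.3 Proof of Proposition 1

**The forest.** At level $v$, take a maximal $v$-separated subset of $\mathcal M$. It has at most $Cv^{-m}$ points. Give each node a nearest parent, and each $\nu\in\mathcal M$ a nearest leaf $\ell(\nu)$. Then $\nu$ is within $2v$ of the level-$v$ ancestor of $\ell(\nu)$.

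The pool of a level-$v$ node $\alpha$ consists of the first $q_v$ reference domains in $B(\alpha,2v)$. For the analysis, extend the reference sequence indefinitely, so that each pool is i.i.d. from $\Pi(\cdot\mid B(\alpha,2v))$. The expected number of actual reference domains in the ball is at least $cFq_v$, so needing the extension is negligible. A Poisson sample size above $2n$ is also negligible.

**The contests.** At every level $u\ge\bar u$, include each pair of nodes whose distance lies in $[L^6u,5L^6u]$. By Assumption 1, a node belongs to at most $CL^{6m}$ contests. There are at most $L$ levels, so

$$
\sum_{\text{nodes}}q_v+\sum_{\text{contests}}q_u\le CL^{6m+1}\rho^{-m}. \tag{12}
$$

The plan is therefore admissible if each contest has at most $q_u$ updates.

Any two leaves at distance at least $2L^6\bar u$ are compared. To see this, choose $u$ so that their distance lies in $[2L^6u,4L^6u)$ and pass to their level-$u$ ancestors.

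It suffices to show that $\ell(\nu_0)$ is undefeated. In that case every undefeated leaf is within $2L^6\bar u$ of $\ell(\nu_0)$, and its pool is within $2L^6\bar u+3\rho$ of $\nu_0$.

We say that $\nu$ *enters* a contest with sign $y$ if $\ell(\nu)$ lies below $\alpha^y$. Each law enters at most $CL^{6m+1}$ contests.

**Choice of mesh.** Fix a contest and write $q=q_u$. By Lemma 1, we can choose $h$ so that $\|P_h\alpha^+-P_h\alpha^-\|_1\ge cL^5\delta$.

Let $\pi_\alpha$ be the average of $P_h\nu_e$ over the pool of $\alpha$, and put $\pi^\pm=\pi_{\alpha^\pm}$. For a level-$v$ node, Lemma 1 and convexity give

$$
W(P_h\nu,\pi_\alpha)\le4v\qquad\text{for }\nu\in B(\alpha,2v). \tag{13}
$$

Hence $\|\pi^+-\pi^-\|_1\ge2L^4\delta$. Also, an entrant of sign $y$ has $\|P_h\nu-\pi^y\|_1\le8\delta$.

Outside negligible events, Poisson tail bounds give, for all nodes and cubes,

$$
|\widehat\pi_\alpha(Q)-\pi_\alpha(Q)|\le\sqrt{a_v\pi_\alpha(Q)}+a_v . \tag{14}
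$$

Consequently $\widehat\pi_\alpha(Q)\le4(\pi_\alpha(Q)+a_v)$ and $\pi_\alpha(Q)\le4(\widehat\pi_\alpha(Q)+a_v)$. In particular, $\widehat p$ has mass at most $CL$. The kernel defining $w$ sums to at most $CL$, so

$$
\sum_xw(x)\le CL^2. \tag{15}
$$

Mark the contest heavy if $\sum_{x\text{ heavy}}|\pi^+(x)-\pi^-(x)|\ge L^4\delta$. Otherwise mark it light. In the second case, the light points contribute at least $L^4\delta$.

**Heavy contests.** By (15), there are at most $CL^2N\delta^2$ heavy points. Applying (14) to single points and using Cauchy–Schwarz gives
$$\sum_{x\text{ heavy}}|\widehat\pi^\pm(x)-\pi^\pm(x)|\le CL^3\delta .$$
If the target enters with sign $y$, then $y$ times the conditional mean of (4) is at least $L^4\delta/2-CL^3\delta$. By Hoeffding's inequality, a deviation above $\sqrt{L/n_0}\le\sqrt L\,\delta$ is negligible. The target's leaf therefore wins.

**Parameters of a light contest.** Put $\theta=Nu^d$ and $\Gamma=q\delta^2$. A light point exists, so $h^d\le1/(N\delta^2)$. Together with (10), this gives

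$$
G(\tau+n_0^{-\kappa})\le\theta\le\delta^{d-2}\le\delta^3,\qquad\frac1{nh^d}=\frac{q\delta^d}\theta . \tag{16}
$$

Also $\theta=\tau^dq^{1+d/m}\le(\theta/G)^dq^{d-1}$, because $1+d/m\le d-1$. Hence $\Gamma\ge q\theta\ge G$. In particular, every light point has $w\le1/(n\Gamma)\le a_\rho$.

**Trimming removes little mass.** Let $\ell$ be a leaf below $\alpha^y$. Inequality (3) can hold only for ancestors of level $v<u$. For a cube $Q$ satisfying it, (14) gives
$$\pi_\alpha(Q)\ge31\{\widehat p(Q)+a_v\}\ge2(\pi^++\pi^-)(Q).$$
Thus $(\pi^++\pi^-)(Q)\le(\pi_\alpha-\pi^y)(Q)$.

By the Besicovitch covering theorem, the centers of these cubes are covered by a subfamily whose overlap is bounded in terms of $d$. By (13) and Lemma 1, $\|\pi_\alpha-\pi^y\|_1\le16\delta$. Summing over the subfamily and then over levels yields

$$
(\pi^++\pi^-)\{x:x\text{ is crowded for }\ell\}\le CL\delta . \tag{17}
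$$

We always have $\widehat p(Q(x,H))\le w(x)(1+H/h)^d$. So (7) holds for every ancestor of $\ell$ at points not crowded for $\ell$. It holds for the ancestors of $\alpha^\pm$ at all points.

**Radius and margin.** For a law $\nu$, put $p=P_h\nu$ and
$$\phi(x)=n^{-1}\,\mathbb E\min\{\mathrm{Poisson}(np(x)),L^2\}.$$
Write $\phi_e$ when $\nu=\nu_e$. Since $p-\phi\le p\Pr\{\mathrm{Poisson}(np)\ge L^2\}$,

$$
\phi\le L\min(p,a_\rho),\qquad0\le p-\phi\le p\,\mathbf 1\{p>C_1a_\rho\}+p/n . \tag{18}
$$

Use the inner product $\langle(s,f),(s',f')\rangle=ss'+\sum_xf(x)f'(x)/w(x)$. The *features* of an entrant $\nu$ of sign $y$ are the vectors $\Phi=(1,\phi\mathbf 1_\Omega)$. Here $\Omega$ is formed from $\ell(\nu)$ and any leaf below $\alpha^{-y}$. By (9) with $v_0=\rho$, together with (16) and (18),
$$\|\Phi\|^2\le CL^2(1+q\delta^d\tau/\theta)\le CL^2\Gamma/G\le\Gamma .$$

Let $f=\operatorname{sign}(\pi^+-\pi^-)$ on light points and $f=0$ elsewhere. Set
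$$g^*=\Big(-\tfrac12\sum_xf(x)(\pi^++\pi^-)(x),\ wf\Big).$$
By (15), $\|g^*\|^2\le CL^2$.

At light points, (14) gives $\pi^y\le8a_\rho$. Thus $p>C_1a_\rho$ implies $p\le2(p-\pi^y)$, and (18) gives $\sum_\Omega(p-\phi)\le16\delta+1/n\le17\delta$. With (17), it follows that $\phi\mathbf 1_\Omega$ is within $CL\delta$ in $\ell_1$ of the restriction of $\pi^y$ to light points. Therefore
$$y\langle g^*,\Phi\rangle\ge L^4\delta/2-CL\delta\ge L^4\delta/4 .$$

**The updates.** Start with $g=0$ and read the stream laws in order. If an entrant of sign $y$ has a feature with $y\langle g,\Phi\rangle\le\Gamma$, add $y\Phi$ to $g$ for one such feature and record the update.

After $k$ updates, $\|g\|^2\le3\Gamma k$ and $\langle g,g^*\rangle\ge kL^4\delta/4$. Cauchy–Schwarz gives $k\le Cq/L^6\le q$, as required.

Stop all contests just before one uniformly chosen stream domain, and put the updates made so far into the plan. The target is exchangeable with that domain. By (12), the probability that it would trigger any update is at most $CL^{6m+1}/F$. Otherwise, in every light contest it enters, all its features satisfy

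$$
y\langle g,\Phi\rangle>\Gamma. \tag{19}
$$

The updates depend on the stream laws but not on the stream samples. It remains to show that (5) is within $\Gamma$ of $\langle g,\Phi\rangle$.

**Size of the stream counts.** From now on, $p$ and $\phi$ refer to the target. Summing over stream domains in $B(\alpha^+,2u)\cup B(\alpha^-,2u)$, define
$$S(x)=\sum_e\{X_e(x)+n\phi_e(x)\},\qquad J=\sum_{x\text{ light}}\frac{p(x)S(x)}{nw(x)} .$$
Let $\bar p^\pm$ and $\bar\phi^\pm$ be the means of $P_h\nu_e$ and $\phi_e$ under $\Pi(\cdot\mid B(\alpha^\pm,2u))$. Then $\mathbb ES(x)\le CFN(\bar\phi^++\bar\phi^-)(x)$.

The truncated counts at $x$ in the pool of $\alpha^\pm$ are i.i.d. in $[0,L^2]$. They have mean $n\bar\phi^\pm(x)$ and sum at most $Nw(x)$. Outside negligible events, Chernoff's bound gives $\bar\phi^\pm\le2w+L^2a_u$. Since also $\bar\phi^\pm\le\bar p^\pm$,

$$
\bar\phi^\pm\le2w+L^2\min(\bar p^\pm,a_u). \tag{20}
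$$

A second Chernoff bound gives $S\le CFL^3/\delta^2$ at light points. At these points,

$$
\frac{S}{nw}\le\mathsf B\,\frac{h^d}{w}\le\mathsf B,\qquad\mathsf B:=\frac{CFL^3}{\delta^2nh^d}=\frac{CFL^3q\delta^{d-2}}\theta . \tag{21}
$$

Next apply (9) to $(p+\bar p^\pm)/2$, with $v_0=u$, on the whole grid. For $\pi_v$, use the average of the pool means of the level-$v$ ancestors of $\alpha^y$ and $\alpha^\pm$. The hypotheses follow from (13) and convexity. We obtain
$$\sum_x\frac{p\min(\bar p^\pm,a_u)}w\le CL(1+\delta^d\theta^{1/d-1}).$$
Condition on the reference data and on $\nu_0$. By (20) and Markov's inequality, with probability at least $1-1/F$,

$$
J\le\mathsf J:=CF^2L^3q\,(1+\delta^d\theta^{1/d-1}). \tag{22}
$$

Requiring (22) in every light contest that the target enters costs probability at most $CL^{6m+1}/F$.

**Comparison with the score.** Put
$$\widehat f=\sum_{\text{updates}}\frac{y_e\mathbf 1_{\Omega_e}X_e}{nw},\qquad\bar f=\sum_{\text{updates}}\frac{y_e\mathbf 1_{\Omega_e}\phi_e}{w}.$$
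Then $|\widehat f|\le S/(nw)$, and the score (5) minus $\langle g,\Phi\rangle$ equals
$$\underbrace{\sum_\Omega(p-\phi)\widehat f}_{\text{Term A}}+\underbrace{\sum_\Omega(\widehat p_0-p)\widehat f}_{\text{Term B}}+\underbrace{\sum_\Omega\phi(\widehat f-\bar f)}_{\text{Term C}} .$$

For Term A, recall that $w\le a_\rho$ on $\Omega$. By (8), (18) and (21), its absolute value is at most $\mathsf B(8\tau+1/n)$.

For Term B, condition on everything except the target sample. The term is a centered average of $n_0$ independent variables, each bounded by $\mathsf B$ and with second moment at most $\mathsf B\mathsf J$.

For Term C, condition on all laws, the reference data and the stopping index. The summands indexed by $(e,x)$ are then independent. Before centering, each has absolute value at most $L^4/(n^2h^d)\le L\mathsf B/n$. The sum of their absolute means is fixed by the conditioning and is at most $J$. On (22), the variance is therefore at most $L\mathsf B\mathsf J/n$.

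Apply Bernstein's inequality and use $n_0\le n$. Outside negligible events, Terms B and C are both at most
$$C\big(L\sqrt{\mathsf B\mathsf J/n_0}+L^2\mathsf B/n_0\big)$$
in absolute value, for all opposing leaves at once.

By (16), $\delta^{d-6}\le\delta^{-1}\le\theta^{-1/3}$ and $n_0\theta^{2-1/d}\ge G^{9/5}$. Hence
$$\frac{L^2\mathsf B\mathsf J}{n_0\Gamma^2}\le\frac{CF^3L^8}{n_0}\big(\theta^{-4/3}+\theta^{1/d-2}\big)\le\frac{CF^3L^8}{G^{9/5}}\le\frac C{L^2},$$
$$\frac{\mathsf B}\Gamma\Big(8\tau+\frac1n+\frac{L^2}{n_0}\Big)\le\frac{CFL^5}G\le\frac CL .$$
The three terms total less than $\Gamma$ in absolute value. By (19), the target's leaf wins every comparison. Adding the failure probabilities completes the proof. ∎

### B.4 Proof of Theorem 1

If $L^2r_*>1/2$, the claim follows from boundedness of $\mathcal B$. Otherwise $n\ge n_0\ge L^4$.

**A good plan at each scale.** Put $F_i=E\rho_i^m$ and $b=E^{-1/m}n^{1/d}+n_0^{-\kappa}$. The definition of $r_*$ gives $nEr_*^{m+d}\ge b/2$. By (2) and $m\ge2$, we have $\rho_i\le2^{i+1}L^{1/2}E^{-1/m}\le u_i$. Since $m+d\ge7$,
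$$nu_i^{m+d}\rho_i^{-m}\ge cL^{13}2^{5i}b,\qquad L^6F_i^2(\rho_in^{1/d}+n_0^{-\kappa})\le CL^{9}2^{5i}b .$$
Proposition 1 thus applies to $(\rho_i,u_i)$.

**Validation.** Complete the target sample to a fictitious labeled source sample, with fitted classifier $\widehat\beta_0$. The target is then distributed like a validation domain. By (6) and the Lipschitz condition, the plan of Proposition 1 misses it with probability at most $2L^{6m+2}/F_i$.

Condition on the reference and stream domains. The admissible routers form a finite class of log-cardinality at most $L^{6m+3}E/F_i$. By multiplicative Chernoff bounds and a union bound, the expected miss probability of the selected router is at most $C$ times the best one, plus $CL^{6m+3}/F_i$. Taking expectations and using (6) again,
$$\Pr(\|\widehat b_i-\beta_0\|_F>2t_i)\le CL^{6m+3}/F_i .$$

**Selection of the scale.** Suppose $\|\widehat b_j-\beta_0\|_F\le2t_j$ for all $j\ge i$. Algorithm 1 then selects an index at most $i$, and its error is at most $6t_i$. The last tolerance exceeds the diameter of $\mathcal B$. Hence
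$$\mathbb E\|\widehat\beta-\beta_0\|_F^2\le36t_0^2+CL^{6m+3}\sum_it_i^2/F_i .$$
There are at most $L$ indices, and $t_i^2/F_i\le CL^{17}r_*^2$ by (2). ∎

### B.5 Proofs of Lemmas 3 and 4

**Lemma 3.** For a real polynomial $P$ of degree at most $L$, Markov's polynomial inequality gives $\|P'\|_\infty\le4L^2R^{-1}\|P\|_\infty$ on $[0,R/2]$. The supremum of $|P|$ on $[0,R/2]$ is therefore at most twice its supremum on $[R/(8L^2),R/2]$.

The Hahn–Banach and Riesz theorems give $\gamma$ with $\|\gamma\|\le2$ and $\int P\,d\gamma=P(a_*)$ for all such $P$. By Cauchy's estimates, the degree-$L$ Taylor remainder of $f$ on $[0,R/2]$ is at most $2^{-L}\sup_{|a|\le R}\|f(a)\|$. The claim follows. ∎

**Lemma 4.** Choose distinct points $z(j,b)$, for $j\in\{0,1\}$ and $b\in\{\pm1\}^m$, on the face of the unit cube where the first coordinate is $1$. Let
$$\iota(\omega)=\sum_{k\ge1}2^{-k}\delta_{z(k\bmod2,\ \omega_k)} .$$
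Suppose two sequences first differ at digit $k$. Their images differ by at most $4\cdot2^{-k}$ in $\ell_1$, and by at least $\frac232^{-k}$ at the point $z(k\bmod2,\omega_k)$. Their Wasserstein distance is thus of order $2^{-k}$.

The two components of $\nu_\omega$ have separated supports and fixed masses. Multiplying Kantorovich potentials by Lipschitz cutoffs shows that $W(\nu_\omega,\nu_{\omega'})$ is comparable to the sum of the two component distances.

If $\omega,\omega'$ first differ at digit $k$, both component distances are at most $C2^{-k}$, by (11). The first is at least $c2^{-k}$ unless that digit differs only in the hidden bit. In that case the second is at least $r/4$. Hence $W(\nu_\omega,\nu_{\omega'})\asymp2^{-k}$.

Cylinders of length $k$ have probability $2^{-mk}$, so the ball condition holds with a constant $A_0(m,d)$. The function $r\eta_gy$ changes only if $k\le k_0$, so it is $C$-Lipschitz. Take $\beta^\circ$ in the relative interior of $\mathcal B$, and let $\beta'$ be a small admissible direction. The cross-entropy Hessian does not depend on the label law, so Assumption 2 holds. ∎

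### B.6 Proof of Theorem 2

We treat the four terms of $r_*$ separately, using Lemma 4.

**The first two terms.** Let $p_{y,s}^g$ put masses $\frac12\pm yr$ on two points at distance $1/2$, and take $\rho=r$. Then (11) holds.

If $r$ is a small multiple of $E^{-1/m}$, the target's group contains no source with probability at least $1/2$. A uniform random sign $\eta_g$ for that group is then unobserved.

If $r$ is a small multiple of $n_0^{-1/2}$, the target samples under $y_0=\pm1$ have Kullback–Leibler divergence at most $Cn_0r^2\le1/8$. In both cases the risk is at least $cr^2$.

**A common construction.** Now take $\eta_g=1$, and let $K$ be a power of $2^d$. Cut $[0,1/2]^d$ into $K$ equal cubes, called *blocks*. Cut each block into $D=(2r)^{-d}/K$ cubes of side $r$, called *sites*. Each site carries two points, labeled $\pm$, displaced from its center by $\pm r/4$ along the first axis.

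Put $\lambda=8L^2/D$. Independently for each group and site, draw a uniform sign $\sigma$, and declare the site a *mask* with probability $\varepsilon$. Other sites are *plain*. At a plain site, type $(y,s)$ puts weight $\lambda$ on the point $\sigma y$. Weights at masks are specified below.

The law $p_t$ chooses a uniform block, then a point in proportion to the weights of type $t$. Let $p_y^\circ$ be the law obtained when all sites are plain, and use it also in any block of zero weight. Within a group, $W(p_+^\circ,p_-^\circ)=r/2$. Plain laws from any two groups are within $r/2$.

Define
$$\Delta_t=\frac1{KD\lambda}\sum_{\text{masks}}(\lambda+\text{weight of type }t\text{ at the site}).$$
Normalizing two weight vectors $v,v^\circ$ gives total variation distance at most $\|v-v^\circ\|_1/\|v^\circ\|_1$. Transporting within blocks therefore gives

$$
W(p_t,p_y^\circ)\le dK^{-1/d}\Delta_t . \tag{23}
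$$

In particular, (11) holds if every group satisfies

$$
\max_t\Delta_t\le\rho K^{1/d}/(8d). \tag{24}
$$

We will verify (24) with probability at least $0.99$. Our prior conditions each group on this event. Dropping the conditioning for the target's group changes the joint law by at most $0.01$ in total variation.

Reveal the source indices, $\omega_0^\circ$, and the mixture component and block of every observation. Only the draws from the laws $p_t$ of the target's group can now carry information about $y_0$.

We will have $\varepsilon\le1/4$ and $D\ge L$. Outside negligible events, every block then has at least $D/2$ plain sites, and every type has weight at least $4L^2$ in it. Independent Poisson counts, with the weights as means, can thus simulate up to $L^2$ draws per type and block.

It suffices to show that, with probability at least $3/4$ over the revealed variables, these Poisson data have total variation distance at most $1/4$ under $y_0=\pm1$. Le Cam's two-point bound then gives risk at least $cr^2$.

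**The third term: parameters.** Choose $\rho\asymp E^{-1/m}$ with $E\rho^m\le1/16$, and $K\in[n,2^dn)$. Put $\tau=\rho n^{1/d}$. Let $r$ be the largest dyadic number with
$$nr^{m+d}\rho^{-m}\le\tau/L^5 .$$
Then $r$ is at least $c/L$ times the third term of $r_*$.

We may assume $r\ge\rho$ and $\tau\ge L/n$, since otherwise the third term is at most $CL$ times the first or fourth. From $r\ge\rho$ we get $\tau^d\le\tau$, so $\tau\le1$.

There are $T=(2r/\rho)^m$ types, and
$$\vartheta:=8L^2T\lambda\le C\tau/L\le1/8 .$$
In particular, $D\ge L$.

With probability at least $7/8$, no source shares both the group and the slot of the target. Outside negligible events, each type in that group has at most $L$ sources, and each domain has at most $L$ observations per block. The Poisson simulation therefore applies.

**The third term: masks.** A site's weights form a vector in $\mathbb R_+^{2T}$. The two plain vectors $v^\pm$ satisfy $v^++v^-=\lambda\mathbf 1$ and $\|v^\pm\|_1=T\lambda$.

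Let $\mathsf C_a(v)$ be the law of $a\xi$, where the $\xi_j$ are independent $\mathrm{Poisson}(v_j/a)$ variables. Let $\mathsf C_a'(v)$ be its restriction to $|\xi|:=\sum_j\xi_j\ge2$. Take $\gamma$ from Lemma 3 with $R=1$ and $a_*=0$, and set
$$\mathsf M=2\int\mathsf C_a'(\lambda\mathbf 1)\,d|\gamma|(a)-\frac12\sum_\pm\int\mathsf C_a'(v^\pm)\,d\gamma(a).$$
On the support of $\gamma$, we have $\mathsf C_a'(v^\pm)\le e^\vartheta\mathsf C_a'(\lambda\mathbf 1)$. Hence
$$0\le\mathsf M\le4\int\mathsf C_a'(\lambda\mathbf 1)\,d|\gamma|,\qquad\|\mathsf M\|\le16\vartheta^2\le1/4 .$$
Draw each site's weights from the normalization of $\frac12(\delta_{v^+}+\delta_{v^-})+\mathsf M$. The component $\mathsf M$ gives the masks.

To verify (24), let $\zeta$ be the sum of the two coordinates of $\xi$ belonging to type $t$. Under $\mathsf C_a(\lambda\mathbf 1)$, Poisson size-biasing gives
$$\mathbb E[(e^{a\zeta}-1);|\xi|\ge2]\le a\,\mathbb E[\zeta e^\zeta;|\xi|\ge2]=2e\lambda\,\mathbb E[e^\zeta;|\xi|\ge1]\le C\lambda\vartheta .$$
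A site's contribution $V$ to the sum defining $\Delta_t$ thus satisfies $\mathbb Ee^V\le1+C\lambda\vartheta$. Outside negligible events, Chernoff's bound gives
$$\max_t\Delta_t\le C\vartheta+1/K\le C\tau/L .$$
This implies (24).

**The third term: indistinguishability.** Work in the convolution algebra $\ell_1(\mathbb N^{2T})$, and put $U_j=\delta_{e_j}-\delta_0$, where $e_j$ is the $j$th unit vector. Poisson counts whose means are drawn from $\mathsf C_a(v)$ have law
$$\mathsf P_a(v)=\exp\Big(\sum_jv_j\,\frac{e^{aU_j}-1}a\Big).$$
This expression is entire in $a$, and $\mathsf P_0(v)$ is the Poisson law with mean vector $v$. For $|a|\le1$ and $v=v^\pm$, its norm is at most $\exp(e^2T\lambda)\le C$. Lemma 3 gives
$$\Big\|\mathsf P_0(v^\pm)-\int\mathsf P_a(v^\pm)\,d\gamma\Big\|\le C2^{-L}.$$

Up to this error and a normalizing constant, a site's count law is therefore the Poisson mixture of the signed measure
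$$2\int\mathsf C_a'(\lambda\mathbf 1)\,d|\gamma|+\int e^{-T\lambda/a}\Big(\delta_0+\frac\lambda{2a}\sum_j\delta_{ae_j}\Big)d\gamma .$$
Here the second integrand is the part of $\frac12\sum_\pm\mathsf C_a(v^\pm)$ with $|\xi|\le1$.

This measure is invariant under all coordinate permutations. Swapping the types $(+,s_0)$ and $(-,s_0)$ thus changes the law of all counts by at most $CKD2^{-L}\le1/4$. No source has either type, so the swap exchanges the two hypotheses on $y_0$. This proves the third lower bound.

**The fourth term.** Take $\rho=r$, where $r$ is the largest dyadic number with
$$\theta:=nEr^{m+d}\le n_0^{-\kappa}/L^5 .$$
We may assume $Er^m\ge1$, since otherwise the first term suffices. Choose $K\asymp nEr^m$ with $K\ge8nE(2r)^m$. Then $\lambda\asymp L^2\theta$, $D\ge L$ and $rK^{1/d}\ge\theta^{1/d}$.

With probability at least $7/8$, the target's group has at most $K$ source observations. Outside negligible events, each block then has at most $L$ of them, and at most $L$ target observations.

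Set $\varepsilon=\lambda\theta^{1/d}/L$. At a mask, every type puts weight $1$ on both points. All types have the same $\Delta_t$, with mean at most $3\theta^{1/d}/L$. Markov's inequality verifies (24).

The laws do not depend on the slot. Three Poisson samples therefore suffice: one for each sign and one for the target. A site produces a count vector $k\in\mathbb N^6$, with law $\mathsf Q_\pm$ under $y_0=\pm1$.

Averaging over $\sigma$ shows that $\mathsf Q_+(k)=\mathsf Q_-(k)$ for $|k|\le1$. For all $k$,
$$|\mathsf Q_+(k)-\mathsf Q_-(k)|\le\lambda^{|k|}/k!,\qquad\mathsf Q_-(k)\ge\varepsilon e^{-6}/k! .$$
Hence $\chi^2(\mathsf Q_+\|\mathsf Q_-)\le C\lambda^4/\varepsilon$.

Blocks are independent, and at most $n_0$ of them contain a target observation. The others carry no information about $y_0$. The total Kullback–Leibler divergence is thus at most
$$Cn_0D\lambda^4/\varepsilon\le CL^7n_0\theta^{2-1/d}\le C/L^2 .$$
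Pinsker's inequality completes the proof. ∎

Corollary 1 follows from Theorems 1 and 2 and the equivalence between excess risk and squared parameter error.

### B.7 Proof of Theorem 3

**Parameters.** Choose $\rho\asymp E^{-1/m}$ with $E\rho^m\le1/16$. Let $r$ be the largest dyadic number with
$$\theta:=nEr^{m+d}\le L^{-10}\rho/r .$$
Up to a power of $L$, this is the claimed rate. By the first two lower bounds in Theorem 2, we may assume $Er^m\ge1$ and $r\ge L/\sqrt n$.

Use the common construction, with $K$ chosen as for the fourth term, so that $\lambda\asymp L^2\theta$. Let the signs $\eta_g$ be independent and uniform.

**Decoy bits.** In each group, draw a secret index $j^*$ uniformly from $\{1,\dots,L\}$. Give each slot an independent code $c_s\in\{\pm1\}^L$, uniform subject to $c_{s,j^*}=1$. The *word* of type $(y,s)$ is $b=yc_s$, so $b_{j^*}=y$.

The words of the sampled domains are jointly independent of $j^*$. Indeed, multiply each code, and all hidden bits in its slot, by a fresh uniform sign. The words are unchanged, and the codes and bits become independent and uniform.

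A site now has parameters $(j,a,\sigma)$, with $\sigma$ uniform. A type with word $b$ puts weight $a$ on the point $\sigma b_j$. Take $\gamma$ from Lemma 3 with $R=1/L$ and $a_*=\lambda$. Draw $(j,a)$ from the normalization of $\delta_{j^*}\otimes\delta_\lambda+\mathsf M$, where
$$\mathsf M=\sum_{j=1}^L\delta_j\otimes(\lambda/a)^2|\gamma|(da)-\delta_{j^*}\otimes(\lambda/a)^2\gamma(da)\ \ge0 .$$
The first component gives plain sites, and $\mathsf M$ gives masks.

**Geometry.** We have $\varepsilon\le CL^7\lambda^2\le1/4$. All types have the same value $\Delta_t=\Delta$, and $\mathbb E\Delta\le CL^6\theta$. With probability at least $0.99$,
$$\Delta\le\min\{\rho/r,\ \theta^{1/d}/(8d)\}.$$
We condition each group on this event in place of (24). By (23), the first two conditions of (11) hold.

For the third condition, note that all types give each site the same mass. Two types with the same $y$ differ only at masks, whose total mass is at most $\Delta$. Their distance is therefore at most $r\Delta/2\le\rho$.

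**The covariates hide $j^*$.** Drop the conditioning for the target's group. Reveal each domain's word and $\omega^\circ$, and the component and block of each observation.

With probability at least $3/4$, no source shares the target's group and slot, and the group has at most $K$ source observations. Outside negligible events, each block is then visited by at most $2L$ domains of the group. Give each visitor its own Poisson sample.

Let $\mathsf P_{j,a}$ be the count law at a site, averaged over $\sigma$. If the block has $k_{\rm v}\le2L$ visitors, then
$$\mathsf P_{j,a}(k)=e^{-k_{\rm v}a}\,a^{|k|}\,\psi_j(k)/k!,$$
where $\psi_j(k)\in[0,1]$ does not depend on $a$. For $|k|\le1$, this probability does not depend on $j$.

The restriction of $\mathsf P_{j,a}$ to $|k|\ge2$, divided by $a^2$, is entire in $a$. Its $\ell_1$ norm is at most $CL^2$ for $|a|\le1/L$. By Lemma 3, changing $j^*$ alters a site's count law by at most $CL^22^{-L}$. Summing over sites, $j^*$ is independent of the words and covariates up to total variation $0.01$.

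**The error.** Let $z_e=\eta_{g_e}y_e$. Since the weights are convex,
$$\Big|z_0-\sum_ew_ez_e\Big|=\sum_ew_e(1-z_0z_e)\in[0,2].$$
The weights do not depend on the signs $\eta_g$. For a source in another group, $z_0z_e$ therefore averages to zero.

For a source in the target's group, $z_0z_e=b_{0,j^*}b_{e,j^*}$. Its average over a uniform $j^*$ is $\langle b_0,b_e\rangle/L$. When the slots differ, this is at most $1/2$ outside a negligible event.

Including the total variation errors,
$$\mathbb E\Big|z_0-\sum_ew_ez_e\Big|\ge\tfrac34\cdot\tfrac12-0.1>\tfrac14 .$$
Thus $\sum_ew_e\beta_e$ has expected error at least $cr$. By (6), replacing $\beta_e$ with $\widehat\beta_e$ changes this by at most $C\sqrt{L/n}\le Cr/\sqrt L$. Jensen's inequality completes the proof. ∎
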